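# Shape-Independent Error Bounds for Gradient Formation Control with Gaussian Processes: A Square-Root Law with an Exponential Constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learning-based formation controller is certified by converting a bound $\Delta$ on the model error into a bound on the formation error. For double integrator agents under the gradient law with Gaussian process compensation, Beckers, Hirche and Colombo state the ultimate bound $\sqrt2\,\Delta$, which depends neither on the desired shape nor on the number $n$ of agents. We determine how good a shape-independent bound can be. Suppose that the desired distances are bounded, the damping gains lie in a fixed range, the agents start at rest in the desired shape, and $\Delta$ is below a threshold exponentially small in $n$. Then the worst-case ultimate error is $2^{\Theta(n)}\sqrt\Delta$. The upper bound holds on every connected graph and needs no rigidity. The lower bound comes from infinitesimally and minimally rigid formations of point agents, of bounded degree, which act as gear trains. In them, an exponentially small model error builds up a formation error of constant size, so the stated bound fails. The example uses a squared exponential kernel of small amplitude and a fixed noise level. It persists under any online collection of at most $\Delta^{-1/2}$ measurements per agent.

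## 1 Introduction

In distance-based formation control, a group of robots holds a shape by regulating the lengths of the edges of a graph. The usual controller for double integrator agents combines damping with the gradient of a quartic potential. It stabilizes infinitesimally rigid shapes locally and exponentially [2], [3]. A small disturbance therefore causes a proportional error, but both the factor and the meaning of "small" depend on the shape. Local perturbation analyses are also available for biased range measurements, in rigid [4] and flexible [5] formations.

When part of the dynamics is unknown, it can be compensated by the mean of a Gaussian process (GP), which comes with a bound $\Delta$ on the remaining error. Beckers, Hirche and Colombo [1, Theorem 1] state that, for an infinitesimally and minimally rigid shape, the vector $E$ of squared-distance errors and velocities is then ultimately bounded by $\sqrt2\,\Delta$ with high probability. A bound of the same form is stated for a flocking law in [6]. Such a guarantee is attractive because one model accuracy would serve all shapes.

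The argument in [1] passes from a Lyapunov inequality involving the gains and the smallest singular value of the rigidity matrix to a bound involving neither. That the gains must appear is elementary: with a common gain $\kappa$, a common constant force causes a drift with $\|v\|=\Delta/\kappa$. The dependence on the shape is harder, since local estimates degenerate with the rigidity matrix. We are not aware of an earlier result that decides whether a shape-independent bound exists, or how it must grow with $n$.

This article answers both questions for bounded desired distances and gains in a fixed range.

* On every connected graph, $\|E(t)\|^2\le3\|E(0)\|^2+A_n\Delta$ at all times, where $A_n=2^{O(n)}$, provided that $\|E(0)\|\le1$ and $A_n\Delta\le1$ (Theorem 1).
* There are $b>1$ and $c>0$ such that, for all large $n$ and all $\Delta\le b^{-n}$, an instance satisfying the hypotheses of [1] has $E(0)=0$ and, with high probability, $\limsup\|E(t)\|^2\ge c\,b^n\Delta$ (Theorem 2).

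Thus the rigidity assumption can be removed, while neither the square root nor the exponential factor can be avoided even if it is kept. We do not determine the base of the exponential.

Several ingredients are known. Bolte, Le, Moulines and Pauwels [7] show that a perturbed first-order gradient flow can climb only through near-critical values, and derive Hölder estimates whose constants depend on the function. Uniform bounds on the near-critical values of polynomials are due to Yomdin [8]. We prove the version we need by the talweg method of D'Acunto and Kurdyka [9]. Our gear stage is assembled from the translators and inversors used in the universality theory of linkages [10], [11]. Repeated doubling also produces the exponentially long valley of Nesterov's Chebyshev–Rosenbrock function [12]. The main work here is to realize such a valley in a minimally rigid formation, with uniform estimates, and to drive the freely floating second-order system along it by decentralized, time-invariant forces.

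Section 2 recalls GP models and rigidity, and Section 3 describes the closed loop. The upper bound is proved in Section 4 and the example is constructed in Section 5.

**Notation:** We write $\|\cdot\|$ for the Euclidean and operator norms and $\iota_1,\dots,\iota_d$ for the standard basis of $\mathbb R^d$. The group $SE(d)$ of rigid motions carries a fixed left-invariant metric. The letters $c,C$ denote positive constants that may change from line to line. They may depend on the fixed parameters $d,D,\kappa,\bar\kappa,\sigma,\delta$ introduced below, but never on $n$, $\Delta$ or the shape.

## 2 Background and Definitions

### 2.1 Gaussian process models

Let $Y\in\mathbb R^m$ contain values of a scalar function at $q^1,\dots,q^m$, corrupted by independent $\mathcal N(0,\sigma^2)$ noise with $\sigma>0$. For a kernel $k$, the posterior mean and variance are
$$\mu(q)=\mathbf k(q)^\top(K+\sigma^2I)^{-1}Y,\qquad \operatorname{var}(q)=k(q,q)-\mathbf k(q)^\top(K+\sigma^2I)^{-1}\mathbf k(q),\tag{1}$$
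where $K_{ij}=k(q^i,q^j)$ and $\mathbf k_i(q)=k(q,q^i)$. Our example uses the squared exponential kernel
$$k(q,q')=s^2\exp(-\|q-q'\|^2/2).\tag{2}$$
For any center $a$, the functions $s\,(q-a)^J\exp(-\|q-a\|^2/2)/\sqrt{J!}$, indexed by multi-indices $J$, are orthonormal in its reproducing kernel Hilbert space [13, Section 4.4]. Every function $f$ in that space satisfies $|f|\le s\|f\|_k$.

### 2.2 Rigidity of formations

Consider $n$ agents with positions $p_i\in\mathbb R^d$, $d\in\{2,3\}$, and an undirected graph with edge set $\mathcal E$. As in [1], the agents are points and collisions are not modeled. Given desired distances $d_{ij}$, put
$$e_{ij}(p)=\|p_i-p_j\|^2-d_{ij}^2,\qquad U(p)=\tfrac14\|e(p)\|^2,\qquad R(p)=\tfrac12\,\frac{\partial e}{\partial p}.$$
The matrix $R$ is the rigidity matrix, and $\nabla U=R^\top e$. The set of desired shapes is $\mathcal S=\{p:e(p)=0\}$. A framework is *infinitesimally and minimally rigid* if
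$$\operatorname{rank}R(p)=|\mathcal E|=dn-\tbinom{d+1}2 .$$

## 3 Modeling the closed loop with a learned compensation

Agent $i$ has state $q_i=(p_i,v_i)$ and dynamics $\dot p_i=v_i$, $\dot v_i=u_i+\hat f_i(q_i)+\rho_i(q_i)$, where $\hat f_i$ is known and $\rho_i$ is not. It models each component of $\rho_i$ by a GP trained on its own data. The control law of [1] is
$$u=-\mathcal Kv-R^\top e-\hat f-\mu,\qquad \mathcal K=\operatorname{diag}(k_1,\dots,k_n)\otimes I_d .$$
With the model error $r=\rho-\mu$, the closed loop is
$$\dot p=v,\qquad \dot v=-\mathcal Kv-\nabla U(p)+r.\tag{3}$$
The formation error is $E=(e,v)$.

**Assumption 1.** The graph is connected, $d_{ij}\le D$ on every edge, and $0<\kappa\le k_i\le\bar\kappa$ for every agent.

**Assumption 2.** The kernel is fixed. Each agent takes finitely many measurements of $\rho_i$, at times that may depend on the past. The noise components of successive measurements are independent $\mathcal N(0,\sigma^2)$ variables.

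For $m$ measurements per agent and confidence level $\delta\in(0,1)$, the model error bound used in [1, Lemma 1] is
$$\bar\Delta(q)=\Big(\sum_{j=1}^{dn}\beta_j^2\operatorname{var}_j(q)\Big)^{1/2},\qquad \beta_j^2=2\|\rho_j\|_k^2+300\,\gamma\ln^3\frac{m+1}{1-\delta^{1/(dn)}}.\tag{4}$$
Here $j$ runs over the scalar components, and $\gamma$ is the maximum of $\frac12\ln\det(I+\sigma^{-2}K)$ over $m+1$ inputs.

Both main results use the standard device of adding a small cross term to the energy.

**Lemma 1.** *Let $(p,v)$ solve $\dot p=v$, $\dot v=-\mathcal Kv-F(p)+w(t)$, where $F$ is $C^1$, $\|\partial F/\partial p\|\le L$ along the solution, and $\|w\|\le\omega$. Let $P(t)$ be absolutely continuous with $|\dot P-F^\top v|\le\omega\|v\|$. If*
$$0<\varepsilon\le\frac{\kappa}{4(1+L+\bar\kappa^2)},$$
*then $W=P+\frac12\|v\|^2+\varepsilon v^\top F$ satisfies, almost everywhere,*
$$\dot W\le-\frac\varepsilon2\big(\|v\|^2+\|F\|^2-M^2\omega^2\big),\qquad M^2=\frac{10}{\kappa\varepsilon}.\tag{5}$$

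*Proof:* Differentiation gives
$$\dot W\le2\omega\|v\|-\kappa\|v\|^2+\varepsilon\big(\bar\kappa\|F\|\|v\|-\|F\|^2+\omega\|F\|+L\|v\|^2\big).$$
Insert
$$2\omega\|v\|\le\tfrac\kappa4\|v\|^2+\tfrac4\kappa\omega^2,\qquad \bar\kappa\|F\|\|v\|\le\tfrac14\|F\|^2+\bar\kappa^2\|v\|^2,\qquad \omega\|F\|\le\tfrac14\|F\|^2+\omega^2 .$$
This yields $\dot W\le-\frac\kappa2\|v\|^2-\frac\varepsilon2\|F\|^2+(4/\kappa+\varepsilon)\omega^2$. Since $\varepsilon\le\min\{\kappa,1/\kappa\}$, (5) follows. $\square$

## 4 An error bound for all shapes

The usual analysis continues from (5) with a lower bound on $\|R^\top e\|/\|e\|$. No such bound is uniform in the shape. We instead bound the measure of the set of levels at which $W$ can increase. The next lemma is a quantitative Sard theorem of the type in [8], [9], with explicit dependence on the dimension.

**Lemma 2.** *Let $W$ be a polynomial of degree at most four on $\mathbb R^\nu$ and let $O\subset[-a,a]^\nu$ be open. Suppose that $O\cap W^{-1}(y)$ is compact for every $y\in(0,1)$. Then, for $h>0$, the set*
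$$\Lambda=(0,1)\cap\{W(x):x\in O,\ \|\nabla W(x)\|\le h\}$$
*has Lebesgue measure at most $4\nu a\,5^\nu h$.*

*Proof:* The map $G(x,\lambda)=\nabla\|\nabla W(x)\|^2-\lambda\nabla W(x)$ from $\mathbb R^{\nu+1}$ to $\mathbb R^\nu$ has components of degree at most five. By Sard's theorem, it has a regular value $\xi$ so small that $|\xi^\top x|\le h^2$ on $O$. Hence
$$\Gamma=\{(x,\lambda):G(x,\lambda)=\xi,\ x\in O,\ \|\nabla W(x)\|<2h\}$$
is a smooth one-dimensional manifold, possibly empty.

Almost every $y\in\Lambda$ is a regular value of $W$. For such a $y$, minimize $\|\nabla W\|^2-\xi^\top x$ over $O\cap W^{-1}(y)$. A minimizer $x$ satisfies $\|\nabla W(x)\|^2\le3h^2$. By the Lagrange multiplier rule, $(x,\lambda)\in\Gamma$ for some $\lambda$. The area formula therefore bounds the measure of $\Lambda$ by
$$\int_\Gamma|dW|\le2h\sum_{j=1}^\nu\int_\Gamma|dx_j|=2h\sum_{j=1}^\nu\int_{-a}^a\#\big(\Gamma\cap\{x_j=t\}\big)\,dt .$$
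Almost every $t$ is a regular value of $x_j|_\Gamma$. The points counted are then nondegenerate solutions of $G=\xi$, $x_j=t$. By Bézout's theorem, a square polynomial system has at most as many nondegenerate solutions as the product of its degrees, which here is at most $5^\nu$. $\square$

**Theorem 1.** *There is a constant $C_1\ge1$, depending only on $d,D,\kappa,\bar\kappa$, such that the following holds with $A_n=C_1n^3\,25^{dn}$. Let Assumption 1 hold and let $0<\Delta\le1/A_n$. If a solution of (3) has $\|E(t_0)\|\le1$, and $r$ is measurable with $\|r(t)\|\le\Delta$ on $[t_0,t_1)$, where $t_1\le\infty$, then*
$$\|E(t)\|^2\le3\|E(t_0)\|^2+A_n\Delta\qquad\text{for all }t\in[t_0,t_1).\tag{6}$$

Note that the framework may be flexible, singular or redundantly rigid.

*Proof:* Use the coordinates $x=(p_2-p_1,\dots,p_n-p_1,v)\in\mathbb R^\nu$, where $\nu\le2dn$, and let $O=\{\|E\|<3\}$. Where $\|E\|\le3$, all edges have length at most $C$. By connectivity, $O\subset[-Cn,Cn]^\nu$. Moreover, for every $w\in\mathbb R^{dn}$,
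$$\|Rw\|^2\le C\sum_{ij\in\mathcal E}\|w_i-w_j\|^2\le Cn\|w\|^2,\qquad w^\top\nabla^2U\,w=2\|Rw\|^2+\sum_{ij\in\mathcal E}e_{ij}\|w_i-w_j\|^2 .$$
So some $L=Cn$ bounds both $\|R\|^2$ and $\|\nabla^2U\|$.

Apply Lemma 1 with $P=U$, $F=\nabla U$, $\omega=\Delta$ and the largest admissible $\varepsilon$. Then $M\le C\sqrt n$ and $\varepsilon\sqrt L\le1/8$. The function $W$ is a polynomial of degree four in $x$, and its cross term has modulus at most $\|E\|^2/16$. Thus
$$\tfrac3{16}\|E\|^2\le W\le\tfrac9{16}\|E\|^2\qquad\text{where }\|E\|\le3 .\tag{7}$$
In particular $W>1$ where $\|E\|=3$, which gives the compactness required in Lemma 2.

At a time when (5) holds and $\dot W\ge0$, we have $\|v\|,\|\nabla U\|\le M\Delta$. Since $\nabla_pW=\nabla U+\varepsilon\nabla^2U\,v$ and $\nabla_vW=v+\varepsilon\nabla U$, it follows that
$$\|\nabla_xW\|\le h:=(3+\kappa)M\Delta .$$
For this $h$, the set $\Lambda$ has measure at most $Cn^{5/2}25^{dn}\Delta$. We choose $C_1$ so that this is at most $\frac3{16}A_n\Delta$.

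Suppose that the solution stays in $O$ on $[t_0,t]$. For $W(t_0)<y<\min\{W(t),1\}$, let $t_y$ be the first time at which $W=y$. The function $W$ is Lipschitz in time, so it maps null sets to null sets. Hence, for almost every $y$, the derivative $\dot W(t_y)$ exists and satisfies (5). It is nonnegative by the definition of $t_y$, so $y\in\Lambda$. Consequently
$$\min\{W(t),1\}\le W(t_0)+\tfrac3{16}A_n\Delta\le\tfrac34 .$$
Together with (7), this proves (6) at time $t$. It also gives $\|E(t)\|\le2$, so the solution never leaves $O$. $\square$

**Remark 1.** Suppose that learning stops at time $T$, and that with probability at least $\delta$ the final model satisfies $\|\rho-\mu\|\le\Delta\le1/A_n$ throughout a set $\Omega$. On this event, if $\|E(T)\|\le1$, then (6) holds with $t_0=T$ for as long as the state remains in $\Omega$. This is a shape-independent substitute for [1, Theorem 1].

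## 5 A gear train example

The next theorem shows that the dependence on $\Delta$ in (6) is optimal and that an exponential factor is necessary.

**Theorem 2.** *Fix $d\in\{2,3\}$, $0<\kappa\le\bar\kappa$, $\sigma>0$ and $\delta\in(0,1)$. There are constants $b\in(1,2)$, $c>0$, $D_0$ and $n_0$ with the following property. For every $n\ge n_0$ and $0<\Delta\le b^{-n}$, there exist*

* *a connected graph on $n$ agents with $dn-\binom{d+1}2$ edges and degrees at most $D_0$,*
* *a cube $\mathcal Q\subset\mathbb R^{|\mathcal E|}$ of squared desired distances, of side at least $c\sqrt{b^n\Delta}$, on which $1/D_0\le d_{ij}\le D_0$,*
* *a kernel (2) with $s\le\Delta$, unknown dynamics that vanish for all but $d+1$ agents and whose components satisfy $\|\rho_j\|_k\le1$, and a compact set $\Omega$,*

*such that the following statements hold.*

1. *For almost every point of $\mathcal Q$, every framework in $\mathcal S$ is infinitesimally and minimally rigid.*
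2. *For all data sets with at most $\Delta^{-1/2}$ points per agent, the bound (4) satisfies $\bar\Delta\le\Delta$ everywhere.*
3. *For every point of $\mathcal Q$, there is an initial state with $E(0)=0$ and the following property. Take any gains in $[\kappa,\bar\kappa]$ and any data collection satisfying Assumption 2 with at most $\Delta^{-1/2}$ measurements per agent. With probability at least $1-\exp(-n)$, the state stays in $\Omega$, $\|r(t)\|\le\Delta$ for all $t$, and*
$$\limsup_{t\to\infty}\|e(t)\|^2\ge c\,b^n\Delta .\tag{8}$$

For $\Delta=b^{-n}$, both the error and the side of $\mathcal Q$ are bounded below independently of $n$. The desired distances therefore need no fine tuning.

The formation is a chain of stages, each of which approximately doubles an angle. A weak vortex turns the fast end, and the slow end stretches one additional edge.

### 5.1 A gear stage without singular positions

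A *port* consists of a base and a crank. The *base* has $d$ mutually adjacent agents, at $a_1=0$, $a_2=2\iota_1$ and, if $d=3$, $a_3=\iota_3$. The *crank* is an agent at $\iota_1\cos\theta+\iota_2\sin\theta$, adjacent to all base agents except the second.

A placement of a port with nearly these edge lengths is described smoothly by those lengths, a pose $g\in SE(d)$ and an angle $\theta$. The pose is the frame in which the first base agent is at the origin, the second lies on $\mathbb R_{>0}\iota_1$, and the third, if present, lies in $\mathbb R\iota_1+\mathbb R_{>0}\iota_3$. The angle is the polar angle of the first two coordinates of the crank in this frame.

An *attachment* adds an agent, whose position is a smooth $2\pi$-periodic function of $\theta$, and edges from it to $d$ earlier agents. These edges must have constant lengths and be linearly independent for every $\theta$. The base agents, and recursively all agents attached only to such agents, are called *ground agents*. They do not move with $\theta$.

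Attaching an agent at $2\iota_2$ to the base produces a nondegenerate simplex. The vectors from any point to its vertices span $\mathbb R^d$, so a ground agent can then be placed anywhere. A translate of the base can be built as well: attach each of its agents to the preceding ones, and complete the edge vectors to a basis using vertices of the simplex.

**Lemma 3.** *There is a finite sequence of attachments to a port whose new agents and edges contain a second port. Its base is a translate of the first base and consists of ground agents. Its angle $\Theta(\theta)$ satisfies*
$$\Theta'>3/2,\qquad\Theta(\theta+2\pi)=\Theta(\theta)+4\pi .$$

*Proof:* First let $d=2$ and identify the plane with $\mathbb C$. Let $\mathcal C$ be the set of paths obtainable by finitely many attachments. It contains the constants and $\exp(\mathrm i\theta)$. We check that two classical linkages can be operated without singular positions.

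*Translator.* Let $z_0,z_1,z_2\in\mathcal C$ be never collinear. We claim that $z_1+z_2-z_0\in\mathcal C$. For large $l$, write
$$z_1-z_0=w_1+w_1',\qquad z_2-z_0=w_2+w_2',$$
where all four summands have length $l$, and $z_0+w_j$ lies to the left of the segment from $z_0$ to $z_j$. Attach $z_0+w_j$ to $z_0$ and $z_j$. As $l\to\infty$, the vectors $w_j,w_j'$ become perpendicular to $z_j-z_0$, uniformly in $\theta$. So for large $l$, neither of $w_1,w_1'$ is ever parallel to either of $w_2,w_2'$. We can then attach, in turn,

* $z_0+w_1+w_2$ to $z_0+w_1$ and $z_0+w_2$,
* $z_1+w_2$ to $z_1$ and $z_0+w_1+w_2$,
* $z_2+w_1$ to $z_2$ and $z_0+w_1+w_2$,
* $z_1+z_2-z_0$ to $z_1+w_2$ and $z_2+w_1$.

This proves the claim. Now take two of the three paths to be constants on a line that misses the third. This shows that $\mathcal C$ is closed under adding constants and under negation. Taking the paths $0$, $z+l$ and $z'+\mathrm il$ with $l$ large shows that $z+z'\in\mathcal C$ whenever $z,z'\in\mathcal C$.

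*Inversor.* Let $z\in\mathcal C$ never vanish, let $\lambda>0$, and put $z'=-\lambda/\bar z$. The origin lies strictly between $z$ and $z'$. For $l>\frac12\max|z-z'|$, let $w_\pm$ be the two points at distance $l$ from both. Then
$$|w_\pm|^2=l^2+\tfrac14|z+z'|^2-\tfrac14|z-z'|^2=l^2-\lambda .$$
The rhombus $z,w_+,z',w_-$ is nondegenerate. We can therefore attach $w_\pm$ to $0$ and $z$, and then $z'$ to $w_+$ and $w_-$. By negation, $\lambda/\bar z\in\mathcal C$.

*Doubling.* For $z=\exp(\mathrm i\theta)$, we obtain
$$w=\frac1{\bar z-2}-\frac1{\bar z+2}=\frac4{\bar z^2-4}\in\mathcal C,\qquad z^2=\frac4{\bar w}+4\in\mathcal C .$$
Build the base translated by $5\iota_1$. Attach its crank $5+\mathrm iz^2$ to the base agent at $5$ and to an agent tracing $5+z^2$. Then $\Theta=2\theta+\pi/2$.

Now let $d=3$. Put this construction in the plane spanned by $\iota_1,\iota_2$, and build the ground agents by spatial attachments, including one at $l\iota_3$. The second crank receives its port edge, of length $\sqrt2$, to $5\iota_1+\iota_3$. Every other new agent that is not a ground agent receives a third edge, of length $l$, to $l\iota_3$. For its position $z\in\mathbb R^3$, this edge imposes the equation
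$$\iota_3^\top z=\|z\|^2/(2l).$$
At $1/l=0$, the planar motion solves all the equations, and their Jacobian is block triangular with invertible diagonal blocks. Since $\theta$ ranges over a compact circle, the implicit function theorem gives a periodic solution for all large $l$. It converges to the planar one in $C^1$, and the blocks stay invertible. A sufficiently large $l$ proves the lemma. $\square$

We call this construction a *stage* and denote its number of new agents by $n_s$.

Let $y$ be the vector of deviations of the squared edge lengths of the stage and its first port from their nominal values. By the same implicit function argument, there is $\eta_0>0$ such that, on a neighborhood of $\|y\|_\infty\le\eta_0$, the positions are smooth functions of $(\theta,y)$, periodic in $\theta$, with $\partial_\theta\Theta\ge3/2$. The relative pose of the two bases depends only on $y$. The inverse relation $\theta=\psi(\Theta,y)$ satisfies
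$$0<\partial_\Theta\psi\le\tfrac23,\qquad|\psi-\Theta/2|\le C .\tag{9}$$
Its first and second derivatives are bounded, because $\psi-\Theta/2$ is $4\pi$-periodic in $\Theta$.

### 5.2 The formation and its coordinates

Start with a port, numbered $0$, and attach a ground agent at $2\iota_2$. Attach a ground agent at the origin, called the *probe*, to the $d$ nonzero vertices of the resulting simplex. Add fewer than $n_s$ further ground agents at fixed points, so that $Nn_s$ agents remain for some integer $N$. We call this part the *head*.

Next, add $N$ stages, with stage $j$ built on port $j-1$ and containing port $j$. The graph so far has $dn-\binom{d+1}2-1$ edges. Finally, join the probe to the crank of port $0$ by the *load edge*. The degrees are bounded, and $N=n/n_s+O(1)$.

Let $x\in\mathcal X=[-\eta_0,\eta_0]^{|\mathcal E|-1}$ collect the deviations of the squared lengths of all edges except the load edge. Let $x^0$ be its part belonging to the head, and $y^j$ its part belonging to stage $j$ and port $j-1$. Given the pose $g$ and angle $\theta$ of port $N$, define
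$$\theta_N=\theta,\qquad\theta_{j-1}=\psi(\theta_j,y^j).\tag{10}$$
Placing the stages in reverse order, and then the head, defines a map
$$p=\Xi(g,\theta,x),\qquad(g,\theta,x)\in SE(d)\times\mathbb R\times\mathcal X .$$
Write the squared length of the load edge as $1+\phi(\theta,x)$. Then $\phi(\theta,x)=\varphi(\theta_0,x^0)$, where $\varphi$ is smooth and periodic in $\theta_0$. The nominal probe lies at the center of the crank circle, so $\varphi(\cdot,0)=0$.

**Lemma 4.** *For a sufficiently small constant $\eta_0$, the map $\Xi$ is a local diffeomorphism, and*
$$\|\partial_\theta\Xi\|\le C,\qquad\|\partial_g\Xi\|+\|\partial_x\Xi\|\le CN^3,\qquad\|\partial x/\partial p\|+\|\nabla_p\theta\|\le C,\tag{11}$$
$$|\phi|\le C\|x^0\|,\qquad|\partial_\theta\phi|\le C(2/3)^N\|x^0\|,\qquad\|\nabla_x\phi\|+\|\nabla_x^2\phi\|\le C .\tag{12}$$

*Proof:* The domain of $\Xi$ has dimension $dn$. Reading $x$ from the edge lengths and $(g,\theta)$ from the last port gives a smooth local left inverse. So $\Xi$ is a local diffeomorphism. The last bound in (11) holds because degrees and edge lengths are bounded and $\theta$ depends on one port only.

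By (9) and (10), $|\partial_\theta\theta_j|\le(2/3)^{N-j}$, and
$$\|\nabla_x\theta_{j-1}\|\le\tfrac23\|\nabla_x\theta_j\|+C,\qquad\|\nabla_x^2\theta_{j-1}\|\le\tfrac23\|\nabla_x^2\theta_j\|+C\big(1+\|\nabla_x\theta_j\|\big)^2 .$$
Both sequences start from zero at $j=N$, so they are uniformly bounded. Together with $\varphi(\cdot,0)=0$, this gives (12).

The bases do not move with $\theta$. Hence the agents of stage $j$, or of the head if $j=0$, have $\theta$-derivatives at most $C(2/3)^{N-j}$. Summing gives the first bound in (11).

All agents lie within distance $CN$ of one another, so $\|\partial_g\Xi\|\le CN^{3/2}$. A unit variation of $x$ changes each angle, and each relative pose of consecutive bases, at rate at most $C$. There are $N$ relative poses, each acting with lever arm at most $CN$. Every agent thus moves at rate at most $CN^2$, and $\|\partial_x\Xi\|\le CN^{5/2}$. $\square$

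We now choose the desired distances. From here on, $0<\eta\le c_0$ for a sufficiently small constant $c_0$, and $N$ exceeds a sufficiently large constant independent of $\eta$.

Let $\bar x$ be the deviation obtained by moving only the probe to $\eta\iota_1$. Then $\|\bar x\|\le C\eta$ and $\varphi(\theta_0,\bar x^0)=\eta^2-2\eta\cos\theta_0$. The cube $\mathcal Q$ consists of the squared distances whose deviations $(x^*,\phi^*)$ satisfy
$$\|x^*-\bar x\|_\infty\le c_1\eta,\qquad|\phi^*-\eta^2|\le c_1\eta .$$
The head has bounded size, so we can fix $c_1>0$ such that, throughout $\mathcal Q$,
$$\big|\varphi(\theta_0,x^{*0})-\phi^*+2\eta\cos\theta_0\big|\le\eta\qquad\text{for all }\theta_0 .\tag{13}$$
In these coordinates, the potential is
$$U(\theta,x)=\tfrac14\|x-x^*\|^2+\tfrac14\big(\phi(\theta,x)-\phi^*\big)^2 .$$
By (13), $\varphi(\cdot,x^{*0})-\phi^*$ changes sign. By (9), the map $\theta\mapsto\theta_0$ is onto. So $U(\theta^*,x^*)=0$ for some $\theta^*$. We take the initial state
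$$p(0)=\Xi(\mathrm{id},\theta^*,x^*),\qquad v(0)=0,\tag{14}$$
for which $E(0)=0$.

Since $|\phi-\phi^*|\le C\eta_0$ on $\mathcal X$, the bounds (12) allow us to fix $\eta_0$ so small that
$$\tfrac14I\preceq\nabla_x^2U=\tfrac12\big(I+\nabla_x\phi\,\nabla_x\phi^\top+(\phi-\phi^*)\nabla_x^2\phi\big)\preceq CI .$$
Define $U_*(\theta)=\min_{x\in\mathcal X}U(\theta,x)$. By (13), $0\le U_*\le\frac94\eta^2$.

Wherever $U\le4\eta^2$, we have $\|x\|_\infty,\|x^0\|,|\phi-\phi^*|\le C\eta$. In particular, the minimizer is interior to $\mathcal X$. It is smooth in $\theta$ by the implicit function theorem, and $U_*'$ equals $\partial_\theta U$ at the minimizer. The Hessian bounds give
$$c\,(U-U_*)\le\|\nabla_xU\|^2\le C\,(U-U_*).\tag{15}$$
Introduce the two force scales
$$\tau=N(2/3)^N\eta^2,\qquad\alpha=N^4\tau .$$
Then (12) gives
$$|U_*'|\le C\tau/N,\qquad\text{and}\qquad|\partial_\theta U|\le C\tau/N\ \text{ wherever }U\le4\eta^2 .\tag{16}$$

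### 5.3 Winding up the formation

The forces act on the last port only. Number its base agents $1,\dots,d$ and put
$$\Phi(p)=\sum_{i=1}^d\Big(1-\exp\big(-\|p_i-a_i\|^2/2\big)\Big).$$
Let $\vartheta$ be the polar angle of the last crank in the fixed frame. Let $\mathcal A$ be the set of points within distance $1/2$ of the unit circle in the $(\iota_1,\iota_2)$-plane. Although $\vartheta$ is multivalued, its gradient is a smooth single-valued vortex field on $\mathcal A$.

The function $\Phi$ depends only on $g$ and the edge lengths of the last base. At the nominal lengths, $g=\mathrm{id}$ is its only zero and is a nondegenerate minimum, and its small sublevel sets shrink to this point. Also, $\vartheta=\theta$ when $g=\mathrm{id}$. By continuity and compactness, there is a constant $\zeta\in(0,1)$ such that, whenever $\|x\|_\infty\le C\eta$ and $c_0$ is small enough,
$$\Phi\le\zeta\ \Longrightarrow\ \text{the last crank lies in }\mathcal A,\quad|\vartheta-\theta|\le1,\quad\partial_\theta\vartheta\ge\tfrac12,\tag{17}$$
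$$\zeta/32\le\Phi\le\zeta\ \Longrightarrow\ \|\nabla_g\Phi\|\ge c .\tag{18}$$
In (17) and below, we use the branch of $\vartheta$ nearest to $\theta$. Define
$$r^\circ=-\alpha\nabla_p\Phi+\tau\nabla_p\vartheta,\qquad Z=U-U_*+\alpha\Phi+\tfrac12\|v\|^2,\qquad\mathcal Z=\{Z\le\zeta\alpha\}.$$
The first term of $r^\circ$ holds the base in place, and the second turns the crank.

For large $N$ we have $\alpha\le\eta^2$. So on $\mathcal Z$,
$$U\le4\eta^2,\qquad\Phi\le\zeta,\qquad\|v\|^2\le2\alpha,$$
and (16)–(18) apply. Moreover, $x$ stays away from the boundary of $\mathcal X$, and $(p,v)$ lies in a ball $\Omega$ of radius $CN^2$ about the origin. A solution of (3) with bounded $r$, lifted through $\Xi$, can therefore be continued for as long as it remains in $\mathcal Z$.

**Lemma 5.** *There is a constant $c_2\in(0,1]$ with the following property. Suppose that a solution of (3) starts at (14) and satisfies $\|r-r^\circ\|\le c_2\tau$ while it is in $\mathcal Z$. Then it never leaves $\mathcal Z$, and $\limsup_{t\to\infty}\|e(t)\|\ge c\eta$.*

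*Proof: Step 1: the solution stays in $\mathcal Z$.* Apply Lemma 1 with
$$F=\nabla_p(U+\alpha\Phi),\qquad P=U-U_*+\alpha\Phi,\qquad w=r+\alpha\nabla_p\Phi .$$
Degrees and edge lengths are bounded, so we may take $L=C$. We have $\|w\|\le C\tau$. By (11) and (16), $|\dot P-F^\top v|=|U_*'\,\dot\theta|\le C\tau\|v\|$. So we may take $\omega=C\tau$.

By (11), (15) and (16), $\|F\|\le C\sqrt\alpha$ on $\mathcal Z$. A sufficiently small constant $\varepsilon$ therefore gives
$$|W-Z|=\varepsilon|v^\top F|\le\zeta\alpha/8\qquad\text{on }\mathcal Z .$$
Initially, $W=Z=\alpha\Phi\le C\alpha\eta^2\le\zeta\alpha/8$.

Suppose that $Z$ reaches $\zeta\alpha$. At the first such time, $W\ge7\zeta\alpha/8$. So there is an earlier time at which $W\ge\zeta\alpha/4$, $\dot W>0$ and (5) holds. At that time,
$$\|v\|\le C\tau,\qquad\|F\|\le C\tau,\tag{19}$$
and $P=Z-\frac12\|v\|^2\ge\zeta\alpha/8-C\tau^2\ge\zeta\alpha/16$. One of two cases must occur.

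* If $\Phi\ge\zeta/32$, then $\|\nabla_g(U+\alpha\Phi)\|\ge c\alpha$ by (18), since $U$ does not depend on $g$.
* If $U-U_*\ge\zeta\alpha/32$, then $\|\nabla_x(U+\alpha\Phi)\|\ge c\sqrt\alpha-C\alpha\ge\alpha$ by (15).

In both cases, the chain rule and (11) give $\|F\|\ge c\alpha/N^3=cN\tau$. This contradicts (19) for large $N$.

*Step 2: the crank turns forever.* Apply Lemma 1 again, now with
$$\tilde P=U+\alpha\Phi-\tau\vartheta,\qquad\tilde F=\nabla_p\tilde P,\qquad w=r-r^\circ,\qquad\omega=c_2\tau .$$
The numbers $L$, $\varepsilon$ and $M$ can be taken to be constants independent of $c_2$. Since $\Phi$ does not depend on $\theta$, (16) and (17) give
$$\partial_\theta\tilde P\le C\tau/N-\tau/2\le-\tau/4 .$$
The first bound in (11) then yields $\|\tilde F\|\ge c_3\tau$ on $\mathcal Z$ for a constant $c_3>0$. Choose $c_2\le c_3/(2M)$. By (5), the corresponding function $\tilde W$ satisfies $\dot{\tilde W}\le-c\tau^2$. Since $\tilde W+\tau\vartheta$ is bounded on $\mathcal Z$, we conclude that $\vartheta\to\infty$. By (17) and (9), also $\theta\to\infty$ and $\theta_0\to\infty$.

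*Step 3: the error.* There are arbitrarily late times at which $\theta_0\equiv\pi\pmod{2\pi}$. At each of them, (13) gives
$$\eta\le\varphi(\pi,x^{*0})-\phi^*\le|\phi-\phi^*|+C\|x-x^*\|\le C\|e\| .\qquad\square$$

### 5.4 The unknown dynamics and the GP model

It remains to produce $r^\circ$, within the tolerance of Lemma 5, as the error of an online GP model.

*Proof of Theorem 2:* Set $b=(4/3)^{1/n_s}$ and $\eta=c_0\sqrt{b^n\Delta}$. Take the graph, the cube $\mathcal Q$ and the ball $\Omega$ constructed above. Only finitely many nominal edge lengths occur, and all are positive, which gives $D_0$. Since $b^n\le C(4/3)^N$, for large $n$ we have
$$2\sqrt{dn}\,\alpha\le CN^6(8/9)^N\Delta\le\Delta .\tag{20}$$
In particular, $\alpha$ is exponentially small in $n$. All limits below are taken as $n\to\infty$ and are uniform in $\Delta$.

*Statement 1.* By Sard's theorem, almost every point of $\mathcal Q$ is a regular value of the squared edge length map. At every realization of such a point, $R$ has rank $|\mathcal E|=dn-\binom{d+1}2$.

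*The unknown dynamics.* Take the kernel (2) with $s=\alpha$. For the base agents of the last port, let
$$\rho_i(q_i)=-\alpha\,(p_i-a_i)\exp\big(-\tfrac12\|p_i-a_i\|^2-\tfrac12\|v_i\|^2\big).$$
By the Weierstrass theorem, there is a fixed polynomial vector field $\chi$ such that $\chi(z)\exp(-\|z\|^2/2)$ is within $c_2/2$ of the vortex field on $\mathcal A$. For the last crank, let
$$\rho_i(q_i)=\tau\,\chi(p_i)\exp(-\|q_i\|^2/2).$$
Set $\rho_i=0$ for all other agents.

By Section 2.1, the components for the base agents have norm one, and those for the crank have norm at most $C\tau/\alpha\le1$. Hence $|\rho_j|\le\alpha$ everywhere. Since $\|v\|^2\le2\alpha$ on $\mathcal Z$,
$$\|\rho-r^\circ\|\le\tfrac12c_2\tau+C\alpha^2=\big(\tfrac12c_2+o(1)\big)\tau\qquad\text{on }\mathcal Z .\tag{21}$$

*Statement 2.* Let $m\le\Delta^{-1/2}\le\alpha^{-1/2}$. The inequality $\ln\det(I+A)\le\operatorname{tr}A$ for $A\succeq0$ gives
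$$\gamma\le\frac{(m+1)\alpha^2}{2\sigma^2}\le C\alpha^{3/2}.$$
Also, $1-\delta^{1/(dn)}\ge(1-\delta)/(dn)$. Therefore
$$\beta_j^2\le2+C\alpha^{3/2}\ln^3(Cn/\alpha)\le4$$
for large $n$. Each posterior variance is at most $\alpha^2$, so (20) gives $\bar\Delta\le2\sqrt{dn}\,\alpha\le\Delta$.

*Statement 3.* Consider the event that all noise components of the first $\lfloor\alpha^{-1/2}\rfloor$ measurements of every agent have modulus at most $\alpha^{-1/4}$. It fails with probability at most
$$2dn\,\alpha^{-1/2}\exp\big(-\alpha^{-1/2}/(2\sigma^2)\big)\le\exp(-n)$$
for large $n$. On this event, every measured value has modulus at most $2\alpha^{-1/4}$. Whatever the inputs are, (1) gives, at all times and states,
$$|\mu_j|\le\alpha^2\sqrt m\cdot\sigma^{-2}\cdot2\alpha^{-1/4}\sqrt m\le2\sigma^{-2}\alpha^{5/4}.$$
Thus $\|\mu\|\le C\sqrt n\,N^4\alpha^{1/4}\tau=o(\tau)$. It follows that $\|r\|\le2\sqrt{dn}\,\alpha\le\Delta$ everywhere. By (21), we also have $\|r-r^\circ\|\le c_2\tau$ on $\mathcal Z$. Lemma 5 now shows that the solution starting at (14) stays in $\Omega$ and satisfies (8). $\square$

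For large $n$, we have $c\,b^n\Delta>2\Delta^2$ and $\exp(-n)<\delta$. Theorem 2 therefore contradicts the bound stated in [1, Theorem 1]. Combining it with Theorem 1 gives the correct order.

**Corollary 1.** *Fix $d,\kappa,\bar\kappa$ and $D\ge D_0$. Let $\Psi(n,\Delta)$ be the supremum of $\limsup_{t\to\infty}\|E(t)\|$ over all solutions of (3) with $n$ agents that satisfy Assumption 1, $E(0)=0$ and $\|r\|\le\Delta$. For $n\ge n_0$ and $0<\Delta\le1/A_n$,*
$$\sqrt{c\,b^n\Delta}\le\Psi(n,\Delta)\le\sqrt{A_n\Delta}.$$
*The same bounds hold if the supremum is restricted to infinitesimally and minimally rigid shapes on graphs of degree at most $D_0$.*

**Remark 2.** A badly conditioned rigidity matrix alone does not explain the exponential factor. Let $H=U+\frac12\|v\|^2$. Suppose that $r=\nabla\Pi(p)$, with $\|r\|\le\Delta$, on a convex set of diameter $l$ that contains the positions. Then $H-\Pi$ is nonincreasing, so for every shape
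$$\|E(t)\|^2\le2\|E(0)\|^2+4l\Delta .$$
In the example, $l$ is polynomial in $n$. The amplification comes from the circulation of the model error, which supplies a little energy on each of exponentially many turns.

**Remark 3.** The example concerns ultimate bounds, and the buildup is necessarily slow. Indeed, $\dot H\le\Delta^2/(4\kappa)$, so $E(0)=0$ implies $\|E(t)\|^2\le\Delta^2t/\kappa$. The small kernel amplitude describes an accurate nominal model $\hat f$ whose remaining error lies below the measurement noise. Nonadjacent agents in the example may be close or coincide, and we have not optimized $b$ or $n_0$.

## Conclusion

For gradient formation control of double integrators with bounded desired distances and gains in a fixed range, a sufficiently small model error $\Delta$ causes a worst-case ultimate error of $2^{\Theta(n)}\sqrt\Delta$ when the agents start at rest in the desired shape. The upper bound needs only a connected graph. The lower bound holds for infinitesimally and minimally rigid formations of bounded degree under the GP-based law of [1]. A guarantee of a small ultimate error that covers all such shapes therefore requires a model error exponentially small in the number of agents. The exact base of the exponential remains open.

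## References

[1] T. Beckers, S. Hirche, and L. Colombo, "Safe online learning-based formation control of multi-agent systems with Gaussian processes," arXiv:2104.00130, 2021.

[2] Z. Sun, B. D. O. Anderson, M. Deghat, and H.-S. Ahn, "Rigid formation control of double-integrator systems," *International Journal of Control*, vol. 90, 2017.

[3] R. Suttner and Z. Sun, "Exponential and practical exponential stability of second-order formation control systems," arXiv:1909.04996, 2019.

[4] S. Mou, M.-A. Belabbas, A. S. Morse, Z. Sun, and B. D. O. Anderson, "Undirected rigid formations are problematic," *IEEE Transactions on Automatic Control*, vol. 61, 2016.

[5] H. Garcia de Marina, Z. Sun, and S. Mou, "On the stability and applications of distance-based flexible formations," arXiv:1808.04594, 2018.

[6] M. Gamonal, T. Beckers, G. J. Pappas, and L. J. Colombo, "Learning rigidity-based flocking control with Gaussian processes," arXiv:2112.07779, 2021.

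[7] J. Bolte, T. Le, E. Moulines, and E. Pauwels, "Inexact subgradient methods for semialgebraic functions," arXiv:2404.19517, 2024.

[8] Y. Yomdin, "The geometry of critical and near-critical values of differentiable mappings," *Mathematische Annalen*, vol. 264, 1983.

[9] D. D'Acunto and K. Kurdyka, "Bounds for gradient trajectories and geodesic diameter of real algebraic sets," *Bulletin of the London Mathematical Society*, vol. 38, 2006.

[10] A. B. Kempe, "On a general method of describing plane curves of the $n$th degree by linkwork," *Proceedings of the London Mathematical Society*, vol. 7, 1876.

[11] M. Kapovich and J. J. Millson, "Universality theorems for configuration spaces of planar linkages," *Topology*, vol. 41, 2002.

[12] F. Jarre, "On Nesterov's smooth Chebyshev–Rosenbrock function," *Optimization Methods and Software*, vol. 28, 2013.

[13] I. Steinwart and A. Christmann, *Support Vector Machines*. Springer, 2008.
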